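\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\limsup_{t\to\infty}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Phase and frequency synchronization of electric power generators: sharp error constants for small measurement disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generator (the follower) is to be synchronized with a bus (the leader) at which another generator serves an unknown load of bounded size and rate. The follower measures the bus phase up to a disturbance of known size $N$. We study the smallest worst-case steady-state frequency error that a causal controller can guarantee, with no limit on control effort. The machine is assumed to operate where its power-angle curve is increasing and its damping is positive, and the load range is assumed to satisfy an explicit smallness condition. As $N\to0$, the optimal error is then asymptotic to $c\sqrt{L_*N}$, where $L_*$ is an explicit model constant. We have $c=2$ if the phase error is unconstrained, $c=2\sqrt2$ if its tolerance lies between $2N$ and $o(\sqrt N)$, and $c=4$ if its tolerance is just above the least possible value $N$. Between the last two regimes, the least phase error is determined to within $0.11N$. We also give a controller that does not know $N$ and has explicit phase and frequency error bounds that vanish with the disturbance.
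\end{abstract}

\section{Introduction}

Before a generator is connected to a power system, its frequency and its phase must both be brought close to those of the connection point~\cite{thompson}. The measurements used for this purpose may be noisy or deliberately falsified~\cite{spoofing}. It is therefore natural to ask how accurately the two quantities can be matched, and whether accuracy in one has to be paid for in the other.

Ajala, Dom\'inguez-Garc\'ia and Liberzon~\cite{ADL} formulated this task as a leader--follower problem (see also \cite{ADLcdc,ADLscl}), building on the robust observers of~\cite{shim}. Their main result \cite[Proposition~2]{ADL} bounds the frequency error $e$ in terms of the phase measurement disturbance $d$. In their notation, it reads
\begin{equation}\label{e-old}
\ls|e|\le\frac{k\ls|d|+(C_1+C_2+D_1^{(0)})\Delta_{\dot\theta}+(k+K_1+2X_1)\Delta_\theta}{D_1^{(0)}},
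\end{equation}
where $\Delta_\theta$ and $\Delta_{\dot\theta}$ are assumed bounds on the variation of the load angle and on its rate. This bound does not vanish with $d$, and the phase error is left to drift.

Two other lines of work apply to the problem. Higher-order sliding-mode controllers track a signal with position and velocity errors of orders $N$ and $\sqrt N$ under noise of size $N$ \cite{levant00,levant03,levant07}. These orders follow from homogeneity, which does not identify the best constants. Best constants are known for differentiation, where they are tied to Landau's inequality. If the second derivative of the signal is bounded by $L$, the least worst-case error of a causal differentiator is $2\sqrt{LN}$, and it is $2\sqrt{2LN}$ for differentiators that are exact in the absence of noise \cite{HSAG,SH}. The latter accuracy can be attained with a Lipschitz output~\cite{ASHG}, and the theory has recently been extended to all orders~\cite{SH26}. These results do not control the integral of the estimate. For a generator that integral is the phase, so the two errors cannot be optimized separately.

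In this paper, we determine the cost of this coupling for the nonlinear model of~\cite{ADL}. Let $N$ be known and control effort be unrestricted. Under two explicit conditions on the operating range (Assumptions~\ref{a-range} and~\ref{a-small}, both met by the example in~\cite{ADL}), Theorem~\ref{t-main} gives the following optimal steady-state errors as $N\to0$. Here $L_*$ is the largest load rate divided by the least value of the damping function over the operating range.
\begin{center}
\begin{tabular}{|c|c|}\hline
Phase tolerance $\Pi$ & Optimal frequency error\\ \hline
none & $(2+o(1))\sqrt{L_*N}$\\
$2N\le\Pi=o(\sqrt N)$ & $(2\sqrt2+o(1))\sqrt{L_*N}$\\
$N<\Pi=(1+o(1))N$ & $(4+o(1))\sqrt{L_*N}$\\
$\Pi<N$ & infeasible\\ \hline
\end{tabular}
\end{center}
The first row carries the differentiation constant of \cite{HSAG,SH} over to the generator model. To our knowledge, the next two rows and the trade-off between them are new, even for a double integrator. The constant $2\sqrt2$ also occurs in~\cite{SH}, as the price of exactness. Here exactness is not required, and the constant is forced by phase locking. The upper bounds come from one family of controllers. With a larger constant in place of $L_*$, they hold for every $N$ and without Assumption~\ref{a-small}. For unknown $N$, Proposition~\ref{p-iss} gives a counterpart of~\eqref{e-old} that has no offset, stays bounded as the disturbance grows, and includes the phase. We do not claim that its constants are optimal.

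Section~\ref{s-model} gives the model. Section~\ref{s-sync} contains the control design and the matching lower bounds, and Section~\ref{s-num} evaluates the bounds on an example. Section~\ref{s-unknown} treats disturbances of unknown size, and Section~\ref{s-end} concludes. An observer used in the design is analyzed in the Appendix.

\section{System description}\label{s-model}

We use the model of~\cite{ADL}, writing $B,G,D$ for what is there denoted by $B_1,D_1,D_1^{(0)}$. The first generator, the second generator and the bus have phases $\theta_1,\theta_2,\theta_3$ and frequencies $\omega_i=\dot\theta_i$. Let $\omega_0$ be the nominal frequency, and put $\delta_1:=\theta_1-\omega_0t$ and $x:=\theta_1-\theta_3$. The first generator runs under the integral control $u_1=-k\delta_1$ and serves the load $\ell$, while the second is unloaded:
\begin{equation}\label{e-model}
\dot\omega_1=-k\delta_1-\ell-D\omega_1,\qquad \ell=B(x)+G(x)\dot x,\qquad \dot\omega_2=u_2-D_2^{(0)}\omega_2 .
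\end{equation}
Here $k,D,D_2^{(0)}>0$, $B(x)=K_1\sin x+X_1\sin2x$, and $G(x)=C_1\cos^2x+C_2\sin^2x$. At $t=0$ the leader is in equilibrium with load $\bar\ell$. Given $\Delta_\ell,\Delta_{\dot\ell}>0$, a load is \emph{admissible} if it is absolutely continuous, $\ell(0)=\bar\ell$, and
\[
|\ell-\bar\ell|\le\Delta_\ell,\qquad|\dot\ell|\le\Delta_{\dot\ell}.
\]
Relations involving derivatives are understood almost everywhere. The following is assumed throughout.

\begin{Assumption}\label{a-range}
There is an interval $I=[x_-,x_+]$ containing $x(0)$ such that $B(x_\pm)=\bar\ell\pm\Delta_\ell$, and $B'>0$ and $G>0$ on $I$.
\end{Assumption}

Let $G_-,G_+$ and $B'_-,B'_+$ be the minima and maxima of $G$ and $B'$ on $I$, and set
\[
L_*:=\frac{\Delta_{\dot\ell}}{G_-},\qquad\alpha:=D+\frac{G_-+G_+}2,\qquad\beta:=k+\frac{B'_-+B'_+}2 .
\]
The next condition is used only where it is mentioned. It holds whenever $\Delta_\ell$ is small enough, and it does not restrict $\Delta_{\dot\ell}$.

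\begin{Assumption}\label{a-small}
$\displaystyle\Big(G_+-G_-+\frac{B'_+-B'_-}{\sqrt\beta}\Big)\sqrt{1+\frac{\alpha^2}{4\beta}}<\alpha$.
\end{Assumption}

\subsubsection*{Signal measurements}
The follower knows the model parameters and its own state. It receives $\theta_3+d$, where $d$ is measurable and bounded. As in the control law of~\cite{ADL}, phases are real numbers and are not reduced modulo $2\pi$. A \emph{controller} is any deterministic rule that produces a locally integrable $u_2$ whose restriction to $[0,t]$ depends only on the measurements on $[0,t]$. The phase and frequency errors are
\[
p:=\theta_2-\theta_3,\qquad e:=\omega_2-\omega_3=\dot p .
\]
A controller \emph{guarantees $(\Pi,E)$ at level $N$} if
\[
\ls|p(t)|\le\Pi,\qquad\ls|e(t)|\le E
\]
for every admissible load and every disturbance with $|d|\le N$. We denote by $\mathcal E(N,\Pi)$ the infimum of all $E$ for which such a controller exists, with $\inf\emptyset=\infty$.

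\section{Controlled synchronization}\label{s-sync}

We first design and analyze a controller for a known level $N>0$, and then prove lower bounds valid for all controllers.

\subsection{Control design and analysis}

\subsubsection*{First generator and bus (leader)}
Let $\nu:=\omega_1-\omega_0$, $\sigma:=\dot x$ and $\xi:=(\delta_1,\nu,x,\sigma)$. Differentiating the load equation gives
\begin{equation}\label{e-sigma}
G(x)\dot\sigma=\dot\ell-B'(x)\sigma-G'(x)\sigma^2 .
\end{equation}
Thus $\xi$ is the state of a system with input $\dot\ell$. Since $\omega_3=\omega_1-\sigma$,
\begin{equation}\label{e-F}
\dot\omega_3=F(\xi)-\frac{\dot\ell}{G(x)},\qquad
F(\xi):=-k\delta_1-D(\nu+\omega_0)-B(x)-G(x)\sigma+\frac{B'(x)\sigma+G'(x)\sigma^2}{G(x)} .
\end{equation}
The bounds on $x$ and $\dot x$ that are postulated in~\cite{ADL} follow from Assumption~\ref{a-range}.

\begin{Lemma}\label{l-leader}
For all admissible loads, $\xi$ remains in a fixed compact box $\mathcal X$ on which $x\in I$ and $|\sigma|\le\Delta_{\dot\ell}G_+/(B'_-G_-)$. Hence there are constants $\Omega,L_0$, independent of the load, with $\sup_t|\omega_3-\omega_0|<\Omega$ and $|\dot\omega_3|\le L_0$.
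\end{Lemma}

\begin{IEEEproof}
The derivative $\dot x=(\ell-B(x))/G(x)$ is negative just above $x_+$ and positive just below $x_-$, so $x$ stays in $I$. The function $r:=\ell-B(x)=G(x)\sigma$ satisfies $r(0)=0$ and $\dot r=\dot\ell-(B'(x)/G(x))r$. Therefore $|r|\le\Delta_{\dot\ell}G_+/B'_-$. The pair $(\delta_1,\nu)$ obeys a Hurwitz linear system with a bounded input. The last claim follows from~\eqref{e-F}.
\end{IEEEproof}

The follower may cancel part of $\dot\omega_3$ by a feedforward term. Let $\hat F$ be a bounded measurable signal, computed causally from the measurements, and let $L>0$ be a known constant such that
\begin{equation}\label{e-L}
|\dot\omega_3(t)-\hat F(t)|\le L\qquad\text{for all sufficiently large }t .
\end{equation}
The choice $\hat F=0$, $L=L_0$ is always available. A better one for small $N$ is constructed in the Appendix.

\begin{Lemma}\label{l-obs}
Under Assumption~\ref{a-small} there is a constant $K$ with the following property. For each $N\in(0,1]$, one can choose $\hat F$ so that~\eqref{e-L} holds with $L=L_*+K\sqrt N$ for all admissible loads and all $|d|\le N$.
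\end{Lemma}

\subsubsection*{Second generator (follower)}
Set $u_2=D_2^{(0)}\omega_2+\hat F+u$, and define
\[
\Phi(t):=\omega_0t+\int_0^t(t-s)\hat F(s)\,ds,\qquad f:=\theta_3-\Phi,\qquad g:=\theta_2-\Phi,\qquad y:=f+d .
\]
The follower knows $y$, $g$ and $\dot g$. We have $p=g-f$, $\ddot g=u$, and eventually $|\ddot f|\le L$. Let $Y_T(t):=(y(t)-y(t-T))/T$. If $|\ddot f|\le L$ on $[t-T,t]$, Taylor's formula gives
\begin{equation}\label{e-taylor}
\Big|Y_T(t)-\dot f(t)-\frac{d(t)-d(t-T)}T\Big|\le\frac{LT}2 .
\end{equation}
Each lag $T$ thus yields an interval containing $\dot f$, as in \cite{HSAG,SH}. With $\tau:=\sqrt{N/L}$, we intersect these intervals:
\[
\underline v:=\sup_{\tau/2\le T\le2\tau}\Big(Y_T-\frac{2N}T-\frac{LT}2\Big),\qquad
\overline v:=\inf_{\tau/2\le T\le2\tau}\Big(Y_T+\frac{2N}T+\frac{LT}2\Big).
\]
The speeds that are within $V\sqrt{LN}$ of every point of $[\underline v,\overline v]$ also form an interval. The follower aims for its top when it lags the measured phase, and for its bottom when it leads. Precisely, for $V\in[2,4]$ and $\eps\in(0,1/4]$, let $u=0$ for $t<2\tau$ and afterwards
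\begin{equation}\label{e-control}
u=\frac{v-\dot g}{\eps\tau},\qquad
v:=\frac{\overline v+\underline v}2+\Big((V+2\eps)\sqrt{LN}-\frac{\overline v-\underline v}2\Big)\sat\frac{y-g}{\eps N},
\end{equation}
where $\sat$ is the projection onto $[-1,1]$. The signals $\underline v,\overline v$ are locally bounded and measurable,\footnote{The supremum of $(\eta-y(s)-2N)/(t-s)-L(t-s)/2$ over $s\in(t-2\tau,t-\tau/2)$ is lower semicontinuous in $(t,\eta)$. Substituting $\eta=y(t)$ and including the two endpoints gives $\underline v$. The case of $\overline v$ is symmetric.} and $u$ is Lipschitz in $(g,\dot g)$, uniformly on bounded time intervals. The closed loop therefore has a unique solution for all time.

\subsection{Synchronization analysis}

The trade-off is described by two explicit functions. Writing $a_+:=\max\{a,0\}$, let
\[
\overline P(V):=1+\int_0^{1+\sqrt2}(\overline w(t)-V)_+\,dt,\qquad
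\underline P(V):=1+\int_0^{\sqrt2}(\underline w(t)-V)_+\,dt,
\]
where
\[
\overline w(t):=\begin{cases}\min\{4,\,t+2/t\},&t\le\sqrt2,\\ 5-3/\sqrt2,&t>\sqrt2,\end{cases}\qquad
\underline w(t):=\begin{cases}t+2+\sqrt{4-4t-t^2},&t\le\sqrt3-1,\\ t+2/t,&t>\sqrt3-1.\end{cases}
\]
On $[0,\sqrt2]$ the function $\underline w$ decreases continuously from $4$ to $2\sqrt2$. Hence $\underline P(V)>1$ for $V<4$, while $\underline P(4)=\overline P(4)=1$. Integration gives
\begin{equation}\label{e-values}
\begin{aligned}
\overline P(2\sqrt2)&=8-11/\sqrt2+2\ln(1+\sqrt2)=1.9845\ldots,\\
\underline P(2\sqrt2)&=2\sqrt3-5+2\pi/3+\ln(2+\sqrt3)=1.8754\ldots
\end{aligned}
\end{equation}

\begin{Proposition}\label{p-upper}
Suppose that~\eqref{e-L} holds and that $|d(t)|\le N$ for all large $t$. For every initial state of the follower, the control~\eqref{e-control} yields
\[
\ls|e|\le(V+3\eps)\sqrt{LN},\qquad\ls|u|\le10L/\eps .
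\]
If $V\ge2\sqrt2$, it also yields $\ls|p|\le(\overline P(V)+11\eps)N$.
\end{Proposition}

For fixed $\eps$, the steady-state control effort does not grow as $N\to0$. The phase bound is the delicate part. When $V<4$, even the lowest permitted speed may exceed that of the leader, so the phase error can be forced to grow. The next lemma limits the total growth over an interval of any length.

\begin{Lemma}\label{l-key}
Let $d:[-2,\infty)\to[-1,1]$ be measurable, and let $w$ be a bounded measurable function with
\begin{equation}\label{e-w}
w(t)\le T+\frac{2+d(t)-d(t-T)}T\qquad\text{for all }t\ge0,\ T\in[1/2,2].
\end{equation}
Then $d(0)+\int_0^b(w-V)\,dt\le\overline P(V)$ for all $b\ge0$ and $V\ge2\sqrt2$.
\end{Lemma}

\begin{IEEEproof}
We choose a lag $T(t)$ for which the delayed values of $d$ are compensated by the undelayed ones. Let $c:=2-\sqrt2$ and
\[
S(s):=\begin{cases}\sqrt2-(\sqrt2-1)s,&0\le s\le c,\\ \min\{\sqrt2,\ s(2-\ln(s/c))\},&c\le s\le1,\\ \sqrt2,&s\ge1.\end{cases}
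\]
The function $s(2-\ln(s/c))$ increases on $[c,1]$ from $2c$ to $2+\ln c>\sqrt2$. So $S$ is continuous and piecewise smooth, with values in $[2c,\sqrt2]$. The map $\phi(s):=s+S(s)$ is an increasing bijection from $[0,\infty)$ to $[\sqrt2,\infty)$. Define
\[
T(t):=2\ \text{ on }[0,c),\qquad T(t):=t\ \text{ on }[c,\sqrt2),\qquad T(\phi(s)):=S(s)\ \text{ for }s\ge0 .
\]
We claim that, except at finitely many points,
\begin{equation}\label{e-transport}
\phi'(s)/S(s)\le1/T(s).
\end{equation}
For $s<c$ the left side is $c/S(s)\le1/2$. For $s>c$ with $S(s)<\sqrt2$, both sides equal $1/s$. In the remaining case the left side is $1/\sqrt2$, and $T(s)\le\sqrt2$.

Put $a:=1-d\in[0,2]$. With this choice of lag,~\eqref{e-w} gives
\[
w(t)+\frac{a(t)}{T(t)}\le\begin{cases}4,&t<c,\\ t+2/t+a(0)/t,&c\le t<\sqrt2,\\ S(s)+2/S(s)+a(s)/S(s),&t=\phi(s).\end{cases}
\]
Integrate over $[0,b]$. The term $a(0)/t$ contributes at most $a(0)\ln(\sqrt2/c)=a(0)\ln(1+\sqrt2)\le a(0)$. The term $a(s)/S(s)$ is present only if $b\ge\sqrt2$. By~\eqref{e-transport} it then contributes
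\[
\int_0^{\phi^{-1}(b)}\frac{a(s)\phi'(s)}{S(s)}\,ds\le\int_0^b\frac{a(s)}{T(s)}\,ds,
\]
which is absorbed by the left side. The terms not involving $a$ are at most $\overline w(t)$ for $t\le\phi(1)=1+\sqrt2$, because $c+2/c=4$ and $2c+1/c=5-3/\sqrt2$. For larger $t$ they equal $2\sqrt2\le V$. Thus $\int_0^b(w-V)\,dt\le a(0)+\overline P(V)-1$, which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p-upper}]
Measure angles in units of $N$ and time in units of $\tau$, so that $N=L=1$. For large $t$,~\eqref{e-taylor} gives $\underline v\le\dot f\le\overline v$. The lag $T=2$ shows that $h:=(\overline v-\underline v)/2\le2\le V$. Hence
\[
|v-\dot f|\le h+(V+2\eps-h)=V+2\eps .
\]
Since $\eps\dot e=-e+(v-\dot f)-\eps\ddot f$, we obtain $\ls|e|\le V+3\eps$. In particular, eventually $|e|\le5$ and $|u|\le10/\eps$.

Now let $V\ge2\sqrt2$. Choose $t_1$ so that these estimates, $|d|\le1$ and $|\ddot f|\le1$ all hold on $[t_1-2,\infty)$. By~\eqref{e-taylor}, the function $w:=\overline v-\dot f\in[0,4]$ satisfies the inequality in~\eqref{e-w} for $t\ge t_1$. So Lemma~\ref{l-key} applies with any time origin in $[t_1,\infty)$. Define
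\[
\zeta:=p+\eps e,\qquad Z:=\{t\ge t_1:\ \zeta(t)\le d(t)+6\eps\}.
\]
For $t\ge t_1$ outside $Z$ we have $g-y=p-d>\eps$. Then $v=\overline v-V-2\eps$, and
\begin{equation}\label{e-zeta}
\dot\zeta=v-\dot f-\eps\ddot f\le w-V-\eps .
\end{equation}
If $Z$ were empty,~\eqref{e-zeta} and Lemma~\ref{l-key} would give $\zeta\to-\infty$, contradicting $\zeta>d\ge-1$.

Let $t$ be later than some point of $Z$. Put $s:=\sup(Z\cap[t_1,t])$ and choose $s_n\in Z$ with $s_n\le s$ and $s_n\to s$. Since~\eqref{e-zeta} holds on $(s,t)$ and $\zeta$ is continuous,
\[
\zeta(t)\le\lim_{n\to\infty}\Big(\zeta(s_n)+\int_{s_n}^t(w-V)\Big)\le6\eps+\sup_n\Big(d(s_n)+\int_{s_n}^t(w-V)\Big)\le\overline P(V)+6\eps .
\]
Therefore $p(t)\le\overline P(V)+11\eps$. The same argument for $(-f,-g,-d)$ bounds $-p$.
\end{IEEEproof}

\subsection{Limits of performance}

The following bounds apply to all controllers, including those that use $N$, the full model and the initial state of the leader.

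\begin{Proposition}\label{p-lower}
For every $L\in(0,L_*)$ there is $t_*>0$ with the following property. Let $t_*\sqrt{L/N}>6$, and suppose that a controller guarantees $(PN,V\sqrt{LN})$ at level $N$, where $P,V\in[0,\infty]$. Then
\begin{equation}\label{e-lower}
V\ge2,\qquad 2P\ge(2\sqrt2-V)_+\big(t_*\sqrt{L/N}-6\big),\qquad P\ge\underline P(V).
\end{equation}
\end{Proposition}

By the second inequality, any fixed frequency constant below $2\sqrt2$ raises the phase error from order $N$ to order at least $\sqrt N$. The proof uses indistinguishable parabolic arcs, as in~\cite{SH}. For the last two inequalities we use a whole family of arcs that share one measurement. Each arc limits the speed of the follower at one instant, and these limits are then integrated.

\begin{IEEEproof}
\emph{Step 1: motions that the load can produce.}
Choose $x^*$ in the interior of $I$ with $LG(x^*)<\Delta_{\dot\ell}$. Let $\xi^*$ be the equilibrium for the load $\ell^*=B(x^*)$. Since $F(\xi^*)=0$, there is a closed ball $\mathcal B$ of radius $2\rho>0$ about $\xi^*$ on which
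\[
x\in I,\qquad|B(x)+G(x)\sigma-\bar\ell|\le\Delta_\ell,\qquad G(x)\big(L+2\max_{\mathcal B}|F|\big)\le\Delta_{\dot\ell}.
\]
Let $C$ bound $|\dot\xi|$ for $\xi\in\mathcal B$ and $|\dot\ell|\le\Delta_{\dot\ell}$, and put $t_*:=\rho/C$.

After any finite admissible history, the load can be ramped to $\ell^*$ and held there, with $d=0$. Then $x\to x^*$ because $B$ is strictly increasing on $I$, and so $\xi\to\xi^*$. Call this trajectory $\xi^0$ and its bus phase $\theta_3^0$. Choose $t_0$, at least one time unit after the end of the history, such that $|\xi^0-\xi^*|<\rho$ from $t_0$ on.

Let $q$ satisfy $q(t_0)=\dot q(t_0)=0$ and $|\ddot q|\le L$. From time $t_0$, drive the leader instead by
\[
\dot\ell=G(x)\big(F(\xi)-F(\xi^0)-\ddot q\big).
\]
This load is admissible while $\xi\in\mathcal B$, hence on all of $[t_0,t_0+t_*]$. By~\eqref{e-F}, $\theta_3=\theta_3^0+q$ there.

\emph{Step 2: reduction to one interval.}
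Subtract $\theta_3^0$ from all phases, rescale so that $N=L=1$, and shift time so that the interval becomes $[-4,H]$. In the original units, $H=t_*\sqrt{L/N}-4>2$. A \emph{scenario} is a pair $(q,y)$ on some interval $[-4,b]$, $b\le H$, with $y$ measurable and
\[
q(-4)=\dot q(-4)=0,\qquad|\ddot q|\le1,\qquad|y-q|\le1 .
\]
By Step~1, every scenario can be realized with bus phase $q$ and measurement $y$. For a fixed history, the phase $g$ and the speed $\dot g$ of the follower depend causally on $y$ alone.

Fix $\eta>0$. There is a history after which all scenarios satisfy
\begin{equation}\label{e-local}
|g-q|\le P+\eta,\qquad|\dot g-\dot q|\le V+\eta
\end{equation}
throughout. Otherwise we could append a violating scenario to every history, and repeat this indefinitely. That would produce one admissible load and one disturbance $|d|\le N$ with violations at arbitrarily late times, contrary to the guarantee. We prove~\eqref{e-lower} for $P+\eta$ and $V+\eta$, which we rename $P$ and $V$. Letting $\eta\to0$ then finishes the proof.

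\emph{Step 3: zero measurement.}
For each $m\in[0,2]$ there is a scenario $(q_m,0)$ on $[-4,0]$ with $q_m(0)=1$ and $\dot q_m(0)=m$. Indeed, move from rest at $0$ to rest at $1-m^2/2\in[-1,1]$ during $[-4,-2]$, wait, and accelerate at unit rate during $[-m,0]$. The scenarios $(\pm q_2,0)$ share their measurement, so $V\ge2$ and $P\ge1$.

\emph{Step 4: sustained acceleration.}
Let $y(t)=t_+^2/2$. For $b\in[\sqrt2,H]$, continue $q_0$ to $[0,b]$ by
\[
q(t)=y(t)+1-(t-b+\sqrt2)_+^2 .
\]
This is a scenario with $\dot q(b)=\dot y(b)-2\sqrt2$. By~\eqref{e-local}, $\dot y(b)-\dot g(b)\ge2\sqrt2-V$ for all such $b$. Since $(y,y)$ is also a scenario, $|y-g|\le P$. Integrating gives $2P\ge(2\sqrt2-V)(H-\sqrt2)$, which implies the second inequality in~\eqref{e-lower}.

\emph{Step 5: a sudden departure.}
The set of scenarios is invariant under a change of sign. We may therefore assume that $g(0)\le0$ when $y=0$ on $[-4,0]$. Continue this measurement by $y(t)=2t+t^2/2$ for $t>0$. For each $b\in(0,\sqrt2]$ we construct a scenario with this measurement and with $\dot q(b)=\dot y(b)-\underline w(b)$.
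\begin{itemize}
\item If $b\le\sqrt3-1$, put $m=\sqrt{4-4b-b^2}\le2$. Move to rest at $1$ during $[-4,-2]$, and let $q(t)=1-(t-b+m)_+^2/2$ on $[-2,b]$. There $q-y$ is nonincreasing from $1$ to $-1$, and $\dot y(b)-\dot q(b)=b+2+m$.
\item If $b>\sqrt3-1$, put $m=2+b-2/b\in[0,2]$, and continue $q_m$ by $q(t)=1+mt-t^2/2$. On $[0,b]$, the function $q-y=1-(2-m)t-t^2$ decreases from $1$ to $-1$, and $\dot y(b)-\dot q(b)=b+2/b$.
\end{itemize}
By~\eqref{e-local}, $\dot y-\dot g\ge\underline w-V$ on $(0,\sqrt2]$. Continuing $q_2$ by $1+y$ gives one more scenario with the same measurement. Hence, for all $b\in[0,\sqrt2]$,
\[
P\ge1+y(b)-g(b)\ge1+\int_0^b(\underline w-V)\,dt .
\]
As $\underline w$ is decreasing, the maximum of the right side over $b$ is $\underline P(V)$.
\end{IEEEproof}

Combining the two propositions gives our main result.

\begin{Theorem}\label{t-main}
Let Assumptions~\ref{a-range} and~\ref{a-small} hold. Then
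\begin{equation}\label{e-main}
\lim_{N\to0}\frac{\mathcal E(N,\Pi(N))}{\sqrt{L_*N}}=
\begin{cases}
2&\text{if }\Pi(N)=\infty,\\
2\sqrt2&\text{if }2N\le\Pi(N)=o(\sqrt N),\\
4&\text{if }N<\Pi(N)=(1+o(1))N,
\end{cases}
\end{equation}
and for small $N$ no phase tolerance below $N$ can be guaranteed. Moreover, for $V\in[2\sqrt2,4]$,
\begin{equation}\label{e-front}
\limsup_{N\to0}\frac{\mathcal E(N,PN)}{\sqrt{L_*N}}\le V\ \text{ if }P>\overline P(V),\qquad
\liminf_{N\to0}\frac{\mathcal E(N,PN)}{\sqrt{L_*N}}>V\ \text{ if }P<\underline P(V),
\end{equation}
and $0\le\overline P(V)-\underline P(V)<0.11$.
\end{Theorem}

In contrast with~\eqref{e-old}, the leading terms depend neither on the gain $k$ nor on the damping constant $D$.

\begin{IEEEproof}
For the upper bounds, apply Proposition~\ref{p-upper} with the feedforward of Lemma~\ref{l-obs}, so that $L\to L_*$ as $N\to0$. For each $N$, let $\eps\to0$. The choices $V=2$, $2\sqrt2$ and $4$ give the three cases of~\eqref{e-main}, because $\overline P(2\sqrt2)<2$ and $\overline P(4)=1$. A general $V$ gives the first part of~\eqref{e-front}.

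For the lower bounds, fix $L<L_*$ and a positive $V_1$ below the claimed limit. In the three cases of~\eqref{e-main}, a guarantee of $(\Pi(N),V_1\sqrt{LN})$ with $N$ small would violate the first, second and third inequality of~\eqref{e-lower}, respectively. So $\mathcal E(N,\Pi(N))\ge V_1\sqrt{LN}$ for small $N$. Now let $L\to L_*$ and let $V_1$ tend to the claimed limit. For the second part of~\eqref{e-front}, argue in the same way with a fixed $V_1>V$ such that $\underline P(V_1)>P$. Tolerances below $N$ are excluded because $\underline P\ge1$.

Finally, $\underline w\le\overline w$ on $(0,\sqrt2]$. For $t>\sqrt3-1$ the two functions agree, and for smaller $t$ the inequality follows from
\[
(2-t)^2-(4-4t-t^2)=2t^2,\qquad(2/t-2)^2-(4-4t-t^2)=(t^2+2t-2)^2/t^2 .
\]
Hence $\overline P-\underline P$ is nonnegative and nonincreasing in $V$, and~\eqref{e-values} bounds it by $0.11$.
\end{IEEEproof}

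\subsubsection*{Synchronization procedure}
Suppose that the two error bounds of Proposition~\ref{p-upper} are strictly below the connection tolerances. Then both tolerances are met permanently after a transient, and the generator can be connected at any later time. The procedure of~\cite{ADL} instead waits for the measured phase difference to drift through a multiple of $2\pi$, which, as noted there, may fail to happen. Our lower bounds concern errors that are maintained in steady state. They make no claim about a single instant chosen by the follower.

\section{Numerical results}\label{s-num}

We evaluate the bounds for the example in~\cite{ADL}: $k=0.01$, $D=0.0531$, $K_1=0.6434$, $X_1=0.0742$, $C_1=0.0656$, $C_2=0.00548$, $\bar\ell=0.5$ and $\Delta_\ell=\Delta_{\dot\ell}=0.01$. No simulation is involved.

\subsection{Parameter evaluation}
We have $I\subset[0.704,0.745]$, where $0.484\le B'\le0.515$ and $0.0379\le G\le0.0405$. The left side in Assumption~\ref{a-small} is below $0.047$, while $\alpha\ge0.091$. Both assumptions thus hold, and $L_*\approx0.263$.

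Lemma~\ref{l-leader} and~\eqref{e-sigma} give $|\sigma|\le0.0221$ and $|\dot\sigma|\le0.566$. The impulse responses of $s/(s^2+Ds+k)$ and $k/(s^2+Ds+k)$ have $\mathcal L_1$ norms below $24.2$ and $2.46$, so $|\nu|\le0.242$ and $|\dot\nu|\le0.048$. We may take $\Omega=0.27$ and $L_0=0.62$.

\subsection{Synchronization performance analysis}
The values of~\eqref{e-old} tabulated in~\cite{ADL} correspond to about $0.34+0.19N$~rad/s. The table compares this with the frequency bounds of Proposition~\ref{p-upper} for $\hat F=0$ and $L=0.62$, in the limit $\eps\to0$. Entries are in rad/s.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$N$ (rad)&Bound \eqref{e-old}, phase free&Phase free&Phase error $2N$&Phase error $\approx N$\\ \hline
$10^{-2}$&0.34&0.158&0.223&0.315\\
$10^{-3}$&0.34&0.050&0.071&0.100\\
$10^{-4}$&0.34&0.016&0.023&0.032\\ \hline
\end{tabular}
\end{center}
With $V=2\sqrt2$ and small $\eps$, the tolerances $0.134\pi$~rad/s and $0.055\pi$~rad used in~\cite{ADL} are both maintained for $N\le0.035$~rad.

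\begin{Remark}
For large $N$ the square-root bounds can exceed~\eqref{e-old}. If only frequency matters, the follower can then ignore the measurement and run at $\omega_0$, with error below $\Omega$. In this example, $\Omega=0.27$ is smaller than~\eqref{e-old} for every $N$.
\end{Remark}

\section{Disturbances of unknown size}\label{s-unknown}

The controller of~\cite{ADL} uses no bound on $d$. We now obtain phase and frequency bounds without offset for a controller with the same property. Assumption~\ref{a-small} is not needed, since one may take $\hat F=0$ and $L=L_0$.

\subsection{Control design}
Fix $1<Q<P$ and set
\[
\kappa:=1+\frac1{2Q},\qquad\gamma:=\frac{Q^2-1}{4Q},\qquad M:=1+\frac{2(P+1)}{\gamma(P-Q)} .
\]
The control is updated at instants $0=t_0<t_1<\cdots$ with $t_j\to\infty$ and $t_{j+1}-t_j\to0$, and is held constant in between. At an update instant $t$, compute (with $\sup\emptyset=0$)
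\[
T^\pm:=\sup\{T\in(0,t/2]:\ \pm(\dot g-Y_T)>\kappa LT\},\qquad
A^\pm:=\max\Big\{T^\pm,\sqrt{\frac{(\pm(g-y))_+}{\gamma L}}\Big\},
\]
and apply
\begin{equation}\label{e-control2}
u=\begin{cases}-ML\sgn(\omega_2-\omega_0)&\text{if }|\omega_2-\omega_0|>\Omega,\\ ML\sgn(A^--A^+)&\text{otherwise.}\end{cases}
\end{equation}
Thus $A^+$ and $A^-$ are the largest time scales on which the follower appears to be ahead and behind, and the larger one decides. Comparing estimates across scales follows Lepski's method~\cite{lepski}. Tying a time scale to the square root of the measured error is an idea of Levant \cite{levant00,levant07}.

\subsection{Synchronization analysis}

\begin{Proposition}\label{p-iss}
Let the load be admissible, let~\eqref{e-L} hold, and put $\bar d:=\ls|d|$. For every initial state of the follower, the control~\eqref{e-control2} yields
\[
\ls|p|\le P\bar d,\qquad
\ls|e|\le\min\Big\{4\sqrt{\frac{Q(P+1)}{Q^2-1}}\sqrt{L\bar d},\ 2\Omega\Big\}.
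\]
\end{Proposition}

In particular, both errors tend to zero when $d$ does, although the load keeps varying. The frequency constant tends to $4\sqrt{P/(P-1)}$ as $Q\to P$.

\begin{IEEEproof}
Take any $N>\bar d$ and rescale so that $N=L=1$. All statements below concern sufficiently large times. For some $n<1$ we have $|d|\le n$, and~\eqref{e-taylor} gives
\begin{equation}\label{e-test}
|\dot g-Y_T-e|\le2n/T+T/2,\qquad0<T\le t/2 .
\end{equation}
Let $T_0:=\sqrt{(Q-1)/\gamma}$, so that $\kappa-\frac12=2/T_0^2$ and $T_0>\sqrt2$. Choose $\eta>0$ with $\eta\le(1-n)/T_0$ and $2\eta\le\Omega-\sup|\omega_3-\omega_0|$.

\emph{Step 1: a crude bound.} Since $|\dot e|\le M+1$, the change of $e$ between updates tends to zero. If $e\ge2\Omega$, then $\omega_2-\omega_0>\Omega$ at the last update, so $\dot e\le-(M-1)$. With the symmetric statement, this gives $E:=\ls|e|\le2\Omega$. The change of $p$ between updates therefore tends to zero too.

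\emph{Step 2: phase.} Suppose that $e\ge-2\eta$ at an update instant. Then $\omega_2-\omega_0\ge-\Omega$. For $T\in[T_0,t/2]$,~\eqref{e-test} gives $Y_T-\dot g\le2\eta+2n/T+T/2\le2/T_0+T/2\le\kappa T$, so $T^-\le T_0$. If also $p\ge Q-\eta$, then $g-y>Q-1$. In that case $A^+>T_0\ge A^-$ and $u=-M$.

It follows that $\dot e\le-(M-1)$ whenever $p\ge Q$ and $e\ge-\eta$. On an interval $[s,t]$ where $p\ge Q$, we thus have $e(t)\le\max\{-\eta,\ e(s)-(M-1)(t-s)\}$. So $p$ cannot stay above $Q$ forever, and an excursion above $Q$ that starts at time $s$ has height at most $e(s)^2/(2(M-1))$. By symmetry,
\begin{equation}\label{e-R}
R_0:=\max\Big\{Q,\ls|p|\Big\}\le Q+\frac{E^2}{2(M-1)} .
\end{equation}

\emph{Step 3: frequency.} Fix $R>R_0$ and put $T_R:=\sqrt{(R+1)/\gamma}>T_0$. Suppose that $e\ge2T_R-(1-n)/T_R$ at an update instant. Then $e>0$, so $\omega_2-\omega_0\ge-\Omega$ and $T^-\le T_0$ as in Step~2. Since $y-g<R+1$, we get $A^-<T_R$. On the other hand,~\eqref{e-test} gives
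\[
\dot g-Y_{T_R}>\tfrac32T_R-2/T_R\ge\kappa T_R,
\]
because $(\frac32-\kappa)T_R^2=2(R+1)/(Q+1)\ge2$. Hence $A^+\ge T_R$ and $u=-M$. Thus $\dot e\le-(M-1)$ whenever $e\ge2T_R$. Using symmetry and letting $R\to R_0$, we obtain $E^2\le4(R_0+1)/\gamma$.

Substituting this into~\eqref{e-R} gives $R_0\le Q+(P-Q)(R_0+1)/(P+1)$, that is, $R_0\le P$. Hence $E\le2\sqrt{(P+1)/\gamma}$. Undoing the scaling and letting $N\downarrow\bar d$ completes the proof.
\end{IEEEproof}

\section{Concluding Remarks}\label{s-end}

Under Assumptions~\ref{a-range} and~\ref{a-small}, and for small disturbances of known size, keeping the phase error within $2N$ multiplies the optimal frequency error by $\sqrt2$. Keeping it near its minimum multiplies that error by $2$. We have not determined the exact trade-off curve between $\underline P$ and $\overline P$, the optimal constants when the disturbance size is unknown, or whether Assumption~\ref{a-small} can be removed from Theorem~\ref{t-main}.

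\appendix[Proof of Lemma~\ref{l-obs}]

Let $\Gamma$ be a primitive of $G$ on $I$, and let $\tilde B:=B$ on $I$. Extend both to $\mathbb R$ by their tangent lines at $x_\pm$. By~\eqref{e-model}, the variable $z:=\nu+D\delta_1+\Gamma(x)$ satisfies
\[
\dot\delta_1=z-D\delta_1-\Gamma(x),\qquad\dot z=-k\delta_1-\tilde B(x)-D\omega_0 .
\]
The follower knows $y_0:=\theta_3+d-\omega_0t=\delta_1-x+d$. It runs, from any initial state, the observer
\[
\dot{\hat\delta}=\hat z-D\hat\delta-\Gamma(\hat x),\qquad\dot{\hat z}=-k\hat\delta-\tilde B(\hat x)-D\omega_0,\qquad\hat x:=\hat\delta-y_0 .
\]
Let $r:=\hat\delta-\delta_1$ and $s:=\hat z-z$, so that $\hat x-x=r-d$. By the mean value theorem,
\[
\dot r=s-Dr-a(t)(r-d),\qquad\dot s=-kr-b(t)(r-d),
\]
with $a(t)\in[G_-,G_+]$ and $b(t)\in[B'_-,B'_+]$. Put
\[
\chi:=s-\alpha r,\qquad R^2:=\beta r^2+\chi^2,\qquad U:=\beta r^2+\tfrac12s^2+\tfrac12\chi^2 .
\]
Both $R^2$ and $U$ are positive definite quadratic forms in $(r,s)$. The partial derivatives $U_r=2\beta r-\alpha\chi$ and $U_s=2\chi+\alpha r$ satisfy
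\[
U_r\chi-U_s\beta r=-\alpha R^2,\qquad|U_r|\le\sqrt{4\beta+\alpha^2}\,R,\qquad|U_s|\le\sqrt{4+\alpha^2/\beta}\,R .
\]
Moreover, $|r|\le R/\sqrt\beta$ and
\[
|\dot r-\chi|\le\tfrac12(G_+-G_-)|r|+G_+|d|,\qquad|\dot s+\beta r|\le\tfrac12(B'_+-B'_-)|r|+B'_+|d| .
\]
Therefore $\dot U\le-c_1R^2+c_2R|d|$, where $c_1>0$ is the difference of the two sides in Assumption~\ref{a-small} and $c_2$ depends only on the model. Hence $\ls R=O(N)$. Here and below, implied constants are independent of $N$, the load and the disturbance.

It follows that $\hat\delta$, $\hat x$ and $\hat\nu:=\hat z-D\hat\delta-\Gamma(\hat x)$ are eventually within $O(N)$ of $\delta_1$, $x$ and $\nu$. For $t\ge\sqrt N$, let
\[
\hat\sigma(t):=\hat\nu(t)-\frac{y_0(t)-y_0(t-\sqrt N)}{\sqrt N}.
\]
Since $\sigma=\nu-(\omega_3-\omega_0)$ and $|\dot\omega_3|\le L_0$, Taylor's formula shows that eventually $|\hat\sigma-\sigma|\le O(N)+(2+L_0/2)\sqrt N$.

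Let $\hat\xi$ be the projection of $(\hat\delta,\hat\nu,\hat x,\hat\sigma)$ onto the box $\mathcal X$. Projection does not increase the distance to $\xi\in\mathcal X$. Set $\hat F:=F(\hat\xi)$ for $t\ge\sqrt N$, and $\hat F:=0$ before. As $F$ is Lipschitz on $\mathcal X$, the signal $\hat F$ is bounded, and for $N\le1$ we eventually have $|\hat F-F(\xi)|\le K\sqrt N$ with a constant $K$. Together with~\eqref{e-F} and $|\dot\ell|/G(x)\le L_*$, this proves the lemma.\hfill$\blacksquare$

\end{document}
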